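# A Short Proof of Norm Convergence for the Teschke–Ramlau Iteration for Nonlinear Inverse Problems with Joint Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teschke and Ramlau proposed a surrogate functional iteration for nonlinear inverse problems with a joint sparsity penalty. We give a short, self-contained proof of their norm convergence theorem. As in their work, the exponents of the penalty lie between 1 and 2, the weights are bounded away from zero, and the forward operator and (pointwise) the adjoint of its derivative turn weak convergence into norm convergence. Testing the optimality condition with a truncated iterate gives a contractive recursion for the tails of the coefficient sequences. It follows at once that every weakly convergent subsequence of a bounded sequence of iterates converges in norm. All exponents are treated together, and nothing has to be known about the weak limit or the convergence of the penalty values. For a Lipschitz derivative and a sufficiently large surrogate constant, we also reprove that the iterates are bounded, that their accumulation points are critical, and that the whole sequence converges if one accumulation point is isolated.

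**MSC:** 47A52, 65J15, 65J20

**Keywords:** nonlinear ill-posed problems, joint sparsity, surrogate functionals, norm convergence, tail estimates

## 1 Introduction

We consider a nonlinear equation $T(g)=y$ whose unknown $g$ collects the frame coefficients of a signal with several channels. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are given. A stable approximation with a common sparsity pattern in all channels is sought by minimizing
$$J_\alpha(g)=\|y^\delta-T(g)\|^2+2\alpha\Psi(g),\tag{1.1}$$
where $\alpha>0$ and $\Psi$ is a weighted mixed-norm penalty. Descent methods for (1.1) produce bounded sequences and hence weak accumulation points. The difficulty is to pass from weak convergence to convergence in norm.

For linear operators this was done by Daubechies, Defrise and De Mol [4], and for joint sparsity by Fornasier and Rauhut [5]. Later proofs by Bredies and Lorenz [3] and by Garrigos, Rosasco and Villa [6] use Bregman distances and support identification, respectively. They need no compactness of the operator, but they rely on the convexity of the data term, which is lost for nonlinear $T$. Surrogate functionals for nonlinear problems were developed in [10, 11]; see [2, 8] for related gradient methods.

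The theorem that concerns us is due to Teschke and Ramlau [12, Theorems 14 and 15]. Their analysis imports from [11] that a weak limit $g_\star$ of a subsequence $g_{k_l}$ is critical and that $\Psi(g_{k_l})\to\Psi(g_\star)$. It then deduces $\|g_{k_l}\|\to\|g_\star\|$, separately for two families of penalties. The shortest route that we know from the literature replaces this last step by the Fatou argument of Grasmair, Haltmeier and Scherzer [7, Lemma 2]. One must then still show that the steps tend to zero, pass to the limit in the iteration, and obtain the convergence of the penalty values.

The contribution of this note is a proof of norm convergence that needs none of these steps. Under the continuity assumptions of [12], and for bounded iterates, one test of the optimality condition gives
$$(C+\kappa)\,t_{k+1}\le C\,t_k+\varepsilon_N .\tag{1.2}$$
Here $t_k$ is the norm of the part of the $k$-th iterate beyond index $N$, the constants $C,\kappa>0$ are independent of $k$ and $N$, and $\varepsilon_N\to0$. So the tails are uniformly small, and on the remaining finitely many coefficients weak and norm convergence agree.

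Two ingredients have clear predecessors. Splitting off finitely many coefficients and using shrinkage on the rest goes back to [4], and also underlies [3, 6]. Uniform tail estimates are a standard way to prove compactness for lattice dynamical systems [1]. To our knowledge, the recursion (1.2) has not been used for the present iteration.

Section 2 fixes the assumptions and the iteration. Section 3 derives the optimality condition and the descent property. Norm convergence is proved in Section 4. For completeness, Section 5 treats a-priori parameter rules. No proof below uses a result from the papers just cited.

## 2 Setup of the Problem

### 2.1 Coefficient Space and Joint Sparsity

We enumerate the frame by $\lambda\in\mathbb N$ and work in $H=(\ell_2)^n$. An element $g\in H$ is a sequence of vectors $g_\lambda\in\mathbb R^n$, with $\|g\|^2=\sum_\lambda\|g_\lambda\|_2^2$. Complex coefficients are covered by taking real parts of inner products. The penalty is
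$$\Psi(g)=\sum_{\lambda}\omega_\lambda\|g_\lambda\|_q^p\in[0,\infty],\qquad 1\le p,q\le 2,\quad \omega_\lambda\ge c>0 .\tag{2.1}$$
The cases considered in [12] are $p=1$ and $p=q$.

Let $P_N$ be the orthogonal projection that keeps the blocks $g_\lambda$ with $\lambda\le N$, and put $Q_N=I-P_N$. Since $P_N$ has finite rank, it maps weakly convergent sequences to norm convergent ones. The functional $\Psi$ is convex. It is weakly lower semi-continuous, being the supremum of the weakly continuous functionals $\Psi\circ P_N$. Moreover,
$$\Psi(g)=\Psi(P_Ng)+\Psi(Q_Ng),\qquad c\|g\|^p\le\Psi(g).\tag{2.2}$$
The inequality holds because the $\ell_2$ norm is at most the $\ell_s$ norm for $1\le s\le2$, which we apply with $s=p$ and $s=q$.

### 2.2 Forward Operator and Iteration

Let $Y$ be a Hilbert space and let $T:H\to Y$ be Fréchet differentiable. As in [12], the frame synthesis operator is part of $T$. The assumptions of [12, (2.9)] are
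$$u_k\rightharpoonup u\quad\Longrightarrow\quad T(u_k)\to T(u)\ \text{ and }\ T'(u_k)^*z\to T'(u)^*z\ \text{ for all }z\in Y,\tag{2.3}$$
$$\|T'(u)-T'(w)\|\le L\|u-w\|\qquad\text{for all }u,w\in H.\tag{2.4}$$

For a constant $C>0$, the surrogate functional is
$$J^s_\alpha(g,a)=J_\alpha(g)+C\|g-a\|^2-\|T(g)-T(a)\|^2 .\tag{2.5}$$
The iteration starts from $g_0$ with $\Psi(g_0)<\infty$ and chooses
$$g_{k+1}\in\operatorname*{arg\,min}_{g\in H}J^s_\alpha(g,g_k),\qquad k=0,1,2,\dots\tag{2.6}$$
From now on, subscripts on $g$ number the iterates. We call $g$ a *critical point* of $J_\alpha$ if it satisfies the necessary condition for a minimizer,
$$T'(g)^*(y^\delta-T(g))\in\alpha\,\partial\Psi(g).\tag{2.7}$$

## 3 Minimization of the Surrogate Functional

Writing $\rho=y^\delta-T(a)$ and expanding the square in (2.5), we find
$$J^s_\alpha(g,a)=\|\rho\|^2-2\langle\rho,T(g)-T(a)\rangle+C\|g-a\|^2+2\alpha\Psi(g).\tag{3.1}$$
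We first record the usual optimality condition.

**Lemma 1** *If $g$ minimizes $J^s_\alpha(\cdot,a)$, then $\Psi(g)<\infty$, and for every $w$ with $\Psi(w)<\infty$,*
$$\alpha\big(\Psi(g)-\Psi(w)\big)\le\big\langle T'(g)^*(y^\delta-T(a))+C(a-g),\;g-w\big\rangle .\tag{3.2}$$

*Proof.* The minimum is at most $J^s_\alpha(0,a)<\infty$, so $\Psi(g)<\infty$. For $0<s<1$, write out $J_\alpha^s(g,a)\le J_\alpha^s(g+s(w-g),a)$ by means of (3.1). By convexity, $\Psi(g+s(w-g))-\Psi(g)\le s(\Psi(w)-\Psi(g))$. Insert this, divide by $2s$, and let $s\to0$. □

Lemma 1 is all that Theorem 3 will use. The rest of this section shows that the iterates exist, are bounded, and have steps tending to zero when $C$ is large. These facts are known from [10, 11, 12]. Assume (2.4) and put
$$J_0=J_\alpha(g_0),\qquad K=\{g:2\alpha\Psi(g)\le J_0\},\qquad M=\sup_{g\in K}\|T'(g)\| .$$
The set $K$ is convex and, by (2.2), bounded, so $M<\infty$. We require of $C>0$ that
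$$C\ge2\max\{M^2,\;L\sqrt{J_0}\}.\tag{3.3}$$
The constant in [12, (3.2)] is the right-hand side multiplied by $B^2$, where $B$ is an upper frame bound. We read that formula with $B\ge1$. This can always be arranged by enlarging $B$, and it is implicit in [12], where $L\sqrt{J_0}/C\le1/2$ is used. Theorem 3 does not depend on this convention.

**Lemma 2** *Assume (2.3), (2.4) and (3.3). Then the minimizers in (2.6) exist, all $g_k$ lie in $K$, and $\|g_{k+1}-g_k\|\to0$.*

*Proof.* Suppose $J_\alpha(a)\le J_0$, so that $a\in K$ and $\|\rho\|\le\sqrt{J_0}$. For $g\in H$ put $d=\|g-a\|$. Taylor's formula at $a$ gives $\|T(g)-T(a)\|\le Md+Ld^2/2$. Hence, by (3.1) and (3.3),
$$J^s_\alpha(g,a)\ge(\|\rho\|-Md)^2+(C-M^2-L\|\rho\|)\,d^2+2\alpha\Psi(g)\ge2\alpha\Psi(g).$$
Thus $J^s_\alpha(\cdot,a)$ is coercive. By (3.1) and (2.3) it is weakly sequentially lower semi-continuous, so it has a minimizer.

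Every minimizer $g$ satisfies $2\alpha\Psi(g)\le J^s_\alpha(a,a)=J_\alpha(a)\le J_0$. The segment from $a$ to $g$ therefore lies in $K$, and $\|T(g)-T(a)\|\le Md$. Now (2.5) and (3.3) give
$$J_\alpha(g)+\tfrac C2\|g-a\|^2\le J^s_\alpha(g,a)\le J_\alpha(a).$$
By induction this applies to $a=g_k$, $g=g_{k+1}$ for every $k$. Summation yields $\sum_k\|g_{k+1}-g_k\|^2\le2J_0/C$. □

## 4 Norm Convergence of the Iteration

The following statement contains Theorem 14 of [12]. It needs neither (2.4) nor (3.3).

**Theorem 3** *Let $\Psi$ be given by (2.1), let $T$ satisfy (2.3), and let $C>0$. Suppose that $\{g_k\}$ satisfies (2.6) and that $\sup_k\Psi(g_k)<\infty$. Then every weakly convergent subsequence of $\{g_k\}$ converges in norm.*

*Proof.* By (2.2) there is $R>0$ with $\|g_k\|\le R$ for all $k$. The vectors
$$v_k=T'(g_{k+1})^*(y^\delta-T(g_k))$$
form a relatively compact set. Indeed, every sequence of indices has a subsequence along which $g_k\rightharpoonup a$ and $g_{k+1}\rightharpoonup b$ for some $a,b\in H$. Along it, $v_k\to T'(b)^*(y^\delta-T(a))$ by (2.3) and the uniform boundedness principle. The projections $Q_N$ tend to zero pointwise, hence uniformly on compact sets, and so
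$$\varepsilon_N:=\sup_k\|Q_Nv_k\|\to0\qquad(N\to\infty).$$

Fix $N$ and put $t_k=\|Q_Ng_k\|$. Apply (3.2) with $a=g_k$, $g=g_{k+1}$ and $w=P_Ng_{k+1}$. With (2.2) and the Cauchy–Schwarz inequality, this gives
$$\begin{aligned}\alpha c\,t_{k+1}^p\le\alpha\Psi(Q_Ng_{k+1})&\le\langle v_k+Cg_k-Cg_{k+1},\,Q_Ng_{k+1}\rangle\\&\le(\varepsilon_N+Ct_k-Ct_{k+1})\,t_{k+1}.\end{aligned}\tag{4.1}$$
Since $t_{k+1}\le R$ and $p\le2$, the left-hand side is at least $\kappa t_{k+1}^2$, where $\kappa=\alpha cR^{p-2}$. Therefore
$$(C+\kappa)\,t_{k+1}\le Ct_k+\varepsilon_N ,$$
which also holds trivially if $t_{k+1}=0$. Thus $t_{k+1}$ is at most a weighted mean of $t_k$ and $\varepsilon_N/\kappa$. By induction,
$$\sup_k\|Q_Ng_k\|\le\tau_N:=\max\{\|Q_Ng_0\|,\ \varepsilon_N/\kappa\}.$$

If now $g_{k_l}\rightharpoonup g_\star$, then $P_Ng_{k_l}\to P_Ng_\star$, and hence
$$\limsup_{l\to\infty}\|g_{k_l}-g_\star\|\le\tau_N+\|Q_Ng_\star\| .$$
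The right-hand side tends to zero as $N\to\infty$. □

*Remark.* For $p=1$, choose $N$ so large that $\varepsilon_N+C\|Q_Ng_0\|\le\alpha c$. Then (4.1) gives successively $t_1=t_2=\dots=0$. So all iterates after $g_0$ are supported in one finite set of indices. For thresholding gradient methods with a convex data term, this is [6, Corollary 4.1].

It remains to identify the limits and to pass to the whole sequence, as in Theorem 15 of [12]. The second part of the proof is a classical argument going back to Ostrowski [9].

**Theorem 4** *Assume (2.1), (2.3), (2.4) and (3.3), and let $\Psi(g_0)<\infty$. Then the iterates (2.6) form a relatively compact set. Every weak accumulation point is an accumulation point in norm and a critical point of $J_\alpha$. If some accumulation point $g_\star$ is isolated among the accumulation points, then $\|g_k-g_\star\|\to0$.*

*Proof.* By Lemma 2 the iterates lie in the bounded set $K$, and Theorem 3 applies. This gives relative compactness and shows that weak and norm accumulation points coincide.

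Let $g_{k_l}\to g_\star$. By Lemma 2, also $g_{k_l+1}\to g_\star$. Take $a=g_{k_l}$ and $g=g_{k_l+1}$ in (3.2), and let $l\to\infty$. Since $\Psi$ is lower semi-continuous,
$$\alpha\big(\Psi(g_\star)-\Psi(w)\big)\le\langle T'(g_\star)^*(y^\delta-T(g_\star)),\,g_\star-w\rangle$$
whenever $\Psi(w)<\infty$. This is (2.7).

Finally, let $g_\star$ be isolated. Take $\eta>0$ so small that no other accumulation point lies within distance $2\eta$ of $g_\star$. By relative compactness, $\eta\le\|g_k-g_\star\|\le2\eta$ holds for only finitely many $k$. Also, $\|g_{k+1}-g_k\|<\eta$ for all large $k$. Consequently, for all large $k$,
$$\|g_k-g_\star\|<\eta\quad\Longrightarrow\quad\|g_{k+1}-g_\star\|<\eta .$$
The premise holds for infinitely many $k$, and therefore for all large $k$. Since $\eta$ may be arbitrarily small, $g_k\to g_\star$. □

## 5 Regularization for A-Priori Parameter Rules

Besides the convergence of the iteration, [12, Theorem 19] proves norm convergence of the regularized solutions as $\delta\to0$, for $p=q$. Splitting with $P_N$ and $Q_N$ gives this for all penalties (2.1). We claim no novelty here: the one-channel statement is contained in [7, Proposition 7], and the first half of the proof is the standard one.

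**Theorem 5** *Assume (2.1) and (2.3), and suppose that $T(u)=y$ has a solution with $\Psi(u)<\infty$. Let $\|y^{\delta_k}-y\|\le\delta_k$, and let $\alpha_k>0$ satisfy $\alpha_k\to0$ and $\delta_k^2/\alpha_k\to0$. Let $u_k$ minimize (1.1) for the data $y^{\delta_k}$ and the parameter $\alpha_k$. Then $\{u_k\}$ has a weakly convergent subsequence. The limit $u_\star$ of any such subsequence is a solution with minimal value of $\Psi$, and along that subsequence $\Psi(u_k-u_\star)\to0$ and $\|u_k-u_\star\|\to0$.*

*Proof.* For every solution $u$ with $\Psi(u)<\infty$, minimality gives
$$\|y^{\delta_k}-T(u_k)\|^2+2\alpha_k\Psi(u_k)\le\delta_k^2+2\alpha_k\Psi(u).$$
Hence $T(u_k)\to y$ and $\limsup_k\Psi(u_k)\le\Psi(u)$. In particular, $\{u_k\}$ is bounded by (2.2). Pass to any subsequence with $u_k\rightharpoonup u_\star$. Then $T(u_\star)=y$ and $\Psi(u_\star)\le\Psi(u)$, so $u_\star$ has minimal penalty.

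Taking $u=u_\star$ gives $\limsup_k\Psi(u_k)\le\Psi(u_\star)$. Since $\Psi(P_Nu_k)\to\Psi(P_Nu_\star)$, it follows that $\limsup_k\Psi(Q_Nu_k)\le\Psi(Q_Nu_\star)$. As $p\le2$, we also have
$$\Psi(u_k-u_\star)\le\Psi(P_N(u_k-u_\star))+2\Psi(Q_Nu_k)+2\Psi(Q_Nu_\star).$$
Thus $\limsup_k\Psi(u_k-u_\star)\le4\Psi(Q_Nu_\star)$, which tends to zero as $N\to\infty$. Norm convergence follows from (2.2). □
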